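# Estimation of a Structural Vector Autoregression Model Under Irregular Volatility: An Exponential Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedasticity is a standard explanation for the non-Gaussianity that identifies structural vector autoregression (SVAR) models. Here, we ask how much heteroscedasticity their estimation can tolerate. We consider an acyclic model with $n\ge2$ variables, $k$ lags, bounded coefficients, and impulse responses decaying like $\rho^l$. Each disturbance is a Gaussian variable times an unknown exogenous volatility. The volatilities lie between $1/R$ and $R$, have geometric means of order one, and are otherwise arbitrary. Given a causal ordering and $T$ observations, the optimal rate $T^{-1/2}$ is attainable even when $\log R$ is of order $T/\log^2T$. Uniform consistency has a threshold governed by $\mu=\log R/\log(1/\rho)$: it is possible if $T\ge14n(k+1)\mu$, and impossible for any estimator if $T\le(1-\epsilon)(n-1)\mu$. The ordering can also be recovered if the nonzero instantaneous effects and the variation of the volatility ratios are large enough. If unit roots and volatility feedback are allowed, uniform consistency for a given ordering is possible exactly when $\log R=o(T)$.

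**Keywords:** structural vector autoregression, heteroscedasticity, minimax lower bounds, regression depth, causality

## 1. Introduction

An SVAR model describes instantaneous and lagged causal effects in a single linear system. Hyvärinen et al. (2010) showed that it is identifiable when the instantaneous effects are acyclic and the disturbances are independent and non-Gaussian. To justify non-Gaussianity, they wrote each disturbance as a Gaussian variable multiplied by a changing volatility. In their Section 9, they added that their two-stage estimator, which begins with least squares, remains consistent under heteroscedasticity.

Some restriction on the volatilities is needed for this, since two large values suffice to make least squares fail (Section 3.1). Existing convergence theory typically assumes that the volatility is stationary, or follows a fixed bounded profile in rescaled time. This leaves open whether irregular volatility is an obstacle to particular estimators or to all of them.

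Here, we impose no regularity over time. We fix the units of measurement through the geometric means of the volatilities, and bound their range by $[1/R,R]$. For a stable model with decay rate $\rho$, the decisive quantity is

$$\mu=\frac{\log R}{\log(1/\rho)},$$

the time needed for a shock of the largest size to decay to the typical size. For a fixed lag order and a given causal ordering, we show that the critical record length is of order $n\mu$. Above it, an estimator based on the signs and the geometric mean of the residuals converges at a polynomial rate. The rate is $T^{-1/2}$ once $T$ exceeds $\mu$ by a factor of order $\log^2T$. Below it, a set of unconnected series can be indistinguishable from a causally connected system. To our knowledge, these are the first matching bounds, up to constants, on the range of volatility under which an SVAR can be estimated.

Section 2 defines the model and reviews earlier work, and Section 3 explains the role of the geometric mean. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats an unknown causal ordering, Section 7 extends the model, and Section 8 concludes.

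## 2. A Structural Vector Autoregressive Model with Irregular Volatility

### 2.1 Background and Notation

We observe $\mathbf x(t)\in\mathbb R^n$ for $t=1,\dots,T$, generated by

$$\mathbf x(t)=\sum_{\tau=0}^k\mathbf B_\tau\mathbf x(t-\tau)+\mathbf e(t),\qquad e_i(t)=v_i(t)z_i(t),\tag{1}$$

where $k\ge1$ and $\mathbf x(t)=0$ for $t\le0$. The impulse responses $\Psi_l$ are defined by $\mathbf x(t)=\sum_{l=0}^{t-1}\Psi_l\mathbf e(t-l)$. An ordering of the variables is *true* if every instantaneous cause precedes its effects. We write $\|\hat{\mathbf B}-\mathbf B\|$ for the largest error in any entry of $\mathbf B_0,\dots,\mathbf B_k$.

### 2.2 Definition of the Model

Fix $K\ge4$ and $0<\rho\le1$. The class $\mathcal P(R,\rho)$ is defined by three assumptions.

1. The $z_i(t)$ are independent standard Gaussian variables, and the $v_i(t)$ are unknown constants.
2. The matrix $\mathbf B_0$ is acyclic, all entries of the $\mathbf B_\tau$ are at most $K$ in absolute value, and $\|\Psi_l\|\le K\rho^l$ for all $l$.
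3. We have $1/R\le v_i(t)\le R$, and the geometric means $g_i=(\prod_t v_i(t))^{1/T}$ lie in $[1/K,K]$.

The condition on $g_i$ fixes the units in which the coefficients are measured. Random volatilities independent of the $z_i(t)$ are covered by conditioning, however they depend on each other. For example, i.i.d. Laplace or Student disturbances of moderate scale satisfy Assumption 3 with probability tending to one, with $R$ a power of $T$.

Only $R$ may vary with $T$, and estimators may use $K$, $\rho$ and $R$. Positive constants $c,C$ depend only on $n,k,K,\rho$, unless stated otherwise. In the proofs $T$ is large, and "with high probability" means with probability at least $1-C/T$. We put

$$d=n(k+1),\qquad L=\log(RT),$$

write $Z$ for a standard Gaussian variable, and let $\mathcal F_t$ be generated by the $\mathbf z(s)$ with $s\le t$.

### 2.3 Relation to Earlier Work

#### 2.3.1 Heteroscedastic Autoregression

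Xu and Phillips (2008), Patilea and Raïssi (2012) and Zhu (2019) obtain root-$T$ estimators when the nonstationary part of the volatility is a fixed bounded function of $t/T$. Zhu and Ling (2015) treat stationary heavy-tailed noise. These papers allow more general $z_i(t)$ than we do and derive limit distributions, but their guarantees do not cover arbitrary volatility paths. Sign tests retain their level under arbitrary volatility (Coudin and Dufour, 2009), which does not by itself give a rate of estimation.

#### 2.3.2 Independent Observations with Unknown Variances

For independent data with a separate unknown variance for each observation, see Compton and Valiant (2024), Baraud and Maillard (2025), and Compton and Schramm (2026). The idea of combining the balance of signs with a test for very small residuals comes from this literature. Our sign criterion modifies regression depth (Rousseeuw and Hubert, 1999), and the geometric mean was used as a measure of scale by Gonzalez et al. (2006). The additional difficulty here is that the regressors are built from earlier noise.

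#### 2.3.3 Identification Through Volatility

Identification by changing variances is well established (Pham and Cardoso, 2001; Lewis, 2021). Rathod et al. (2026) study its sample complexity for covariance-based methods, and Chaudhuri et al. (2026) score causal graphs by absolute residuals under Gaussian scale mixtures. Section 6 uses the criterion of Pham and Cardoso without estimating any variance.

#### 2.3.4 Inconsistency

Least squares can be inconsistent when a vector autoregression has repeated explosive roots (Anderson, 1959; Phillips and Magdalinos, 2013). Our lower bound is inspired by this phenomenon, and by the mixture argument of Lattimore (2023) for adaptive regression. It concerns stable models and applies to every estimator.

## 3. Why Large Volatilities Need Not Be Harmful

### 3.1 Example: Failure of Least Squares

Take one series with all coefficients zero and $k=1$. Let $v(T-1)=v(T)=T$, with all other volatilities equal to one. The least-squares estimate is

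$$\frac{T^2z(T)z(T-1)+O_P(T)}{T^2z(T-1)^2+O_P(T)},$$

which converges in law to a Cauchy variable. Thus the two-stage method is not uniformly consistent even at $R=T$.

### 3.2 Noise Becomes Signal

A large disturbance spoils one observation but makes the next regressor large. On a logarithmic scale, these effects cancel.

Fix a true ordering and one equation of (1), written as

$$x_i(t)=\theta_*^\top\mathbf u(t)+e_i(t).$$

Here $\mathbf u(t)$ collects the $x_j(t)$ preceding $x_i(t)$ and all lagged values, so its dimension is at most $d$. Let $\tilde{\mathbf e}(t)$ collect the disturbances with the same indices. For $t>k$,

$$\mathbf u(t)=\mathbf G\tilde{\mathbf e}(t)+\text{a linear function of the }\mathbf e(s),\ s<t-k.\tag{2}$$

The matrix $\mathbf G^{-1}$ is unit triangular, with entries taken from the $-\mathbf B_\tau$. Hence $\|\mathbf G\|,\|\mathbf G^{-1}\|\le C$.

For every $\Delta\ne0$, some entry of $\mathbf G^\top\Delta$ therefore has absolute value at least $2c_1\|\Delta\|$, where $c_1>0$ is a constant. Suppose that this entry multiplies $e_j(t-\tau)$, and define

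$$q_t=c_1\|\Delta\|\,v_j(t-\tau)/v_i(t).\tag{3}$$

If $L\le CT$, Assumption 3 gives

$$\sum_{t>k}\log q_t\ge(T-k)\log\|\Delta\|-CT,\tag{4}$$

because the omitted end terms contribute at most $2k\log R$. The next lemma turns this into an error bound.

**Lemma 1** *Suppose that positive numbers $q_t$, $k<t\le T$, satisfy (4), and that for some nonempty set $\mathcal T$ of these times,*

$$\sum_{t>k}\log^+q_t\le CT,\qquad \sum_{t\in\mathcal T}\min(1,q_t)\le\eta T.$$

*Then $\|\Delta\|\le C\min(1,\eta)^{|\mathcal T|/T}$.*

*Proof:* We may assume $\eta\le1$. By Jensen's inequality,

$$\sum_{t>k}\log q_t\le\sum_{t\in\mathcal T}\log\min(1,q_t)+CT\le|\mathcal T|\log\frac{\eta T}{|\mathcal T|}+CT.$$

Since $|\mathcal T|\log(T/|\mathcal T|)\le T$, comparison with (4) proves the claim. ∎

Our estimator will control the first sum in the lemma through the geometric mean of the residuals, and the second through their signs.

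### 3.3 Two Elementary Bounds

There is a universal constant $C_0$ such that

$$E|b+\sigma Z|^{-1/2}\le C_0\max(|b|,\sigma)^{-1/2}.\tag{5}$$

To see this, scale to $\sigma=1$. For $|b|\le1$, use the boundedness of the Gaussian density. For $|b|>1$, split the integral at $|b+Z|=|b|/2$.

Next, suppose that $\xi_t$ is $\mathcal F_t$-measurable and $E[e^{\xi_t}\mid\mathcal F_{t-k-1}]\le1$. For any fixed set $I$ of times,

$$P\Big(\sum_{t\in I}\xi_t>(k+1)y\Big)\le(k+1)e^{-y}.\tag{6}$$

This is Markov's inequality applied to each residue class of $t$ modulo $k+1$.

## 4. Estimation for a Given Causal Ordering

In this section $\rho<1$. Each equation is estimated separately.

### 4.1 Definition

Put

$$m=k+1+\left\lceil\frac{\log(R^2T^6)}{\log(1/\rho)}\right\rceil=2\mu+O(\log T),\qquad J=3d+1.$$

Call a set of times *exceptional* if it is a union of at most $J$ intervals, each containing at most $m$ times. Let $\Theta$ be a grid of mesh $(RT)^{-6}$ in the cube of coefficient vectors with entries in $[-K,K]$. Then $|\Theta|\le e^{CL}$. Write $r_t(\theta)=x_i(t)-\theta^\top\mathbf u(t)$.

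1. Keep the grid points whose residuals have a moderate geometric mean:
$$\Theta_0=\{\theta\in\Theta:\Lambda(\theta)\le\log K\},\qquad\Lambda(\theta)=\frac1T\sum_t\log|r_t(\theta)|.$$

2. For an interval $I$ and a direction $\mathbf w$, compute
$$S_I(\theta,\mathbf w)=\sum_{t\in I}\operatorname{sgn}r_t(\theta)\,\operatorname{sgn}(\mathbf w^\top\mathbf u(t)).$$

3. Let $\hat\theta$ minimize over $\Theta_0$ the discrepancy
$$D(\theta)=\max_{\mathbf w\ne0}\ \min_{E\text{ exceptional}}\ \max_{I\cap E=\emptyset}|S_I(\theta,\mathbf w)|.$$
If $\Theta_0$ is empty, set $\hat\theta=0$.

The exceptional sets allow for the effect behind Section 5: after a very large shock, a direction chosen in hindsight can be correlated with the noise for about $m$ steps.

**Theorem 1** *Let $\rho<1$, and suppose that a true ordering is given. The following hold uniformly over $\mathcal P(R,\rho)$.*

*(a) If $2Jm<T$, then with high probability*
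$$\|\hat{\mathbf B}-\mathbf B\|\le C\left(\frac{\log T}{T}\right)^{1/2-Jm/T}.$$

*(b) If $m\log^2T\le T$ and $0<\alpha<1$, then with probability at least $1-\alpha-C/T$,*
$$\|\hat{\mathbf B}-\mathbf B\|\le C\sqrt{\log(2/\alpha)/T}.$$

For $n\ge2$ and $T\ge14d\mu$, we have $Jm/T\le13/28+o(1)$, so (a) gives a polynomial rate. Part (b) applies when $\log R\le cT/\log^2T$. Its rate is optimal even for constant volatilities, since the autoregressive coefficients $0$ and $T^{-1/2}$ give laws at bounded Kullback-Leibler divergence.

### 4.2 Consistency Proof

Both hypotheses imply $L\le CT$. With high probability,

$$T^{-2}\le|z_j(t)|\le\log T\quad\text{for all }j,t.\tag{7}$$

On this event $\|\mathbf u(t)\|\le CTR\log T$. The grid point $\theta_\circ$ nearest to $\theta_*$ thus satisfies

$$|r_t(\theta_\circ)-e_i(t)|\le T^{-1}|e_i(t)|\quad\text{for all }t.\tag{8}$$

Since $E\log|Z|<0$ and $g_i\le K$, it follows that $\theta_\circ\in\Theta_0$ with high probability.

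#### 4.2.1 A Small Set of Directions

A Euclidean net of directions would need exponentially many points. We construct a net of polynomial size, accurate outside exceptional sets.

Let $\bar{\mathbf u}(t)$ be obtained from $\mathbf u(t)$ by deleting the contributions of $\mathbf e(s)$ for $s\le t-m$. These vectors are independent at times pairwise at least $m$ apart. On the event (7),

$$\|\mathbf u(t)-\bar{\mathbf u}(t)\|\le C\rho^mR\log T\le CR^{-1}T^{-6}\log T.\tag{9}$$

Let $\mathcal S=\{\Delta:T^{-1}\le\|\Delta\|\le T\}$.

**Lemma 2** *There is a deterministic set $\mathcal W\subset\mathcal S$ with $|\mathcal W|\le CT^{6d}$, and an assignment of a representative $\mathbf w\in\mathcal W$ to each $\Delta\in\mathcal S$, such that $\|\Delta-\mathbf w\|\le T^{-3}\|\mathbf w\|$. With high probability, every $\mathbf w\in\mathcal W$ has an exceptional set $E(\mathbf w)\supset\{1,\dots,k\}$ such that*

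$$|\Delta^\top\mathbf u(t)-\mathbf w^\top\bar{\mathbf u}(t)|<\tfrac12|\mathbf w^\top\bar{\mathbf u}(t)|\tag{10}$$

*for all $t\notin E(\mathbf w)$ and all $\Delta$ represented by $\mathbf w$.*

*Proof:* For $t>k$, write $\bar{\mathbf u}(t)=\mathbf A_t\zeta_t$, with $\mathbf A_t$ symmetric and $\zeta_t$ standard Gaussian. By (2) and Assumption 2, the singular values of $\mathbf A_t$ lie in $[c/R,CR]$. Put $\mathbf A_0=\mathbf I$.

The coordinates of the vectors $\mathbf A_t\Delta$ give at most $dT$ linear forms in $\Delta$, each bounded by $CRT$ on $\mathcal S$. For each form, take the hyperplanes on which it equals

$$\pm R^{-1}T^{-6}(1+T^{-4})^l,\qquad l=0,1,\dots,$$

until this range is covered. There are at most $CLT^5\le CT^6$ hyperplanes in total. Their arrangement has at most $CT^{6d}$ faces of all dimensions. Choose one representative in $\mathcal S$ from every face that meets $\mathcal S$.

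If $\Delta$ and $\mathbf w$ lie in the same face, each form $\ell$ satisfies $|\ell(\Delta)-\ell(\mathbf w)|\le T^{-4}|\ell(\mathbf w)|+2R^{-1}T^{-6}$. As $\|\mathbf A_t\mathbf w\|\ge c/(RT)$, we obtain

$$\|\mathbf A_t(\Delta-\mathbf w)\|\le2T^{-4}\|\mathbf A_t\mathbf w\|.$$

The case $t=0$ is the first claim. With high probability $\|\zeta_t\|\le\log T$ for all $t$. Together with (9), this bounds the left side of (10) by $\frac12T^{-3}\|\mathbf A_t\mathbf w\|$.

Call $t>k$ *bad* for $\mathbf w$ if $|\mathbf w^\top\bar{\mathbf u}(t)|\le T^{-3}\|\mathbf A_t\mathbf w\|$. This has probability at most $T^{-3}$. The probability that some $\mathbf w$ has $3d+1$ bad times pairwise at least $m$ apart is therefore at most

$$CT^{6d}(T\cdot T^{-3})^{3d+1}=CT^{-2}.$$

Otherwise, a greedy choice covers the bad times of each $\mathbf w$ by $3d$ intervals of $m$ times. Adding $\{1,\dots,k\}$ gives $E(\mathbf w)$. ∎

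#### 4.2.2 The True Coefficients Have Small Discrepancy

**Lemma 3** *With high probability, all $\mathbf w\in\mathcal W$ and all intervals $I\subset(k,T]$ satisfy*

$$\Big|\sum_{t\in I}\operatorname{sgn}z_i(t)\operatorname{sgn}(\mathbf w^\top\bar{\mathbf u}(t))\Big|\le D_*,$$

*where $D_*=C\sqrt{T\log T}$. If $m\log^2T\le T$, this holds with $D_*=C\sqrt{T\log(2/\alpha)}$ and probability at least $1-\alpha-C/T$.*

*Proof:* Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the $z_j(t)$ with $j$ preceding $i$. Suppose that $f_t$ is $\mathcal G_t$-measurable and $|f_t|\le2$, and let $H$ count the nonzero $f_t$. For real $\nu$, the process $\exp\sum_{t\le s}(\nu f_t\operatorname{sgn}z_i(t)-\nu^2f_t^2/2)$ is a supermartingale. Its maximal inequality gives

$$P\Big(\max_s\Big|\sum_{t\le s}f_t\operatorname{sgn}z_i(t)\Big|>y,\ H\le h\Big)\le2e^{-y^2/(8h)}.\tag{11}$$

An interval sum is a difference of two partial sums, so a union bound over $\mathcal W$ proves the first claim.

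For the second claim, let $H(\mathbf w,\mathbf w')$ count the times $t>k$ at which $\mathbf w^\top\bar{\mathbf u}(t)$ and $\mathbf w'^\top\bar{\mathbf u}(t)$ have different signs. Use the pseudometric $EH/T$. Haussler (1995) proved that, under any probability measure, a class of sets of VC dimension at most $d$ has at most $e(d+1)(2e/\epsilon)^d$ members separated by $\epsilon$ in the measure of their symmetric differences. Apply this to homogeneous half-spaces under the average law of the $\bar{\mathbf u}(t)$. It gives $4^{-l}$-nets $\mathcal W_l\subset\mathcal W$ with $|\mathcal W_l|\le C4^{ld}$, where $\mathcal W_0$ is a single point.

Take $l\le l_*=\lceil\log_4\log T\rceil$. Link each point of $\mathcal W_l$ to a nearest point of $\mathcal W_{l-1}$, and each point of $\mathcal W$ to a nearest point of $\mathcal W_{l_*}$.

Within each residue class modulo $m$, the indicators making up $H$ are independent. Hölder's inequality gives $Ee^{H/m}\le e^{2EH/m}$. Thus, with high probability, every link satisfies

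$$H\le2EH+Cm\log T\le2EH+CT/\log T.$$

This is at most $CT4^{-l}$ at level $l$, and at most $CT/\log T$ for the final links.

Apply (11) to the difference of signs along each link, and to the single point of $\mathcal W_0$. Use $y=C2^{-l}\sqrt{T(l+\log(2/\alpha))}$ at level $l$, and $y=C\sqrt T$ for the final links. The failure probabilities sum to at most $\alpha+C/T$. The thresholds along any chain sum to at most $C\sqrt{T\log(2/\alpha)}$. ∎

Since $D$ involves only the direction of $\mathbf w$, (8) and Lemmas 2 and 3 give

$$D(\hat\theta)\le D(\theta_\circ)\le D_*.\tag{12}$$

#### 4.2.3 False Coefficients Are Detected

For $t>k$, let $s_t(\Delta)$ be the conditional standard deviation of $\Delta^\top\mathbf u(t)/v_i(t)$ given $\mathcal F_{t-k-1}$. By (2), it is deterministic and is unchanged if $\mathbf u$ is replaced by $\bar{\mathbf u}$. Put $s_t=0$ for $t\le k$. Let $Y_t(\mathbf w)$ be the indicator of

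$$0<-e_i(t)/(\mathbf w^\top\bar{\mathbf u}(t))<1/2.$$

**Lemma 4** *With high probability, for all $\theta\in\Theta_0$, all $\mathbf w\in\mathcal W$, and all intervals $I\subset(k,T]$,*

$$\sum_t\log^+s_t(\theta_*-\theta)\le CT,\qquad\sum_{t\in I}Y_t(\mathbf w)\ge c\sum_{t\in I}\min(1,s_t(\mathbf w))-C\log T.$$

*Proof:* Fix $\theta\in\Theta$. Given $\mathcal F_{t-k-1}$, the variable $r_t(\theta)/v_i(t)$ is Gaussian with variance at least $1+s_t^2$. By (5), we can apply (6) to

$$\xi_t=\tfrac12\big(\log^+s_t+\log v_i(t)-\log|r_t(\theta)|\big)-\log C_0.$$

A union bound over $\Theta$ gives $\sum_t\xi_t\le CL$. For $\theta\in\Theta_0$, we have $\sum_t\log(|r_t(\theta)|/v_i(t))\le2T\log K$, and the first claim follows.

Given $\mathcal F_{t-k-1}$, the variable $\mathbf w^\top\bar{\mathbf u}(t)/v_i(t)$ exceeds $s_t(\mathbf w)/2$ in absolute value with probability at least $1/2$. It is independent of $z_i(t)$. Hence

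$$P(Y_t=1\mid\mathcal F_{t-k-1})\ge p_t:=c\min(1,s_t(\mathbf w)).$$

Apply (6) to $\xi_t=p_t/2-Y_t$, with a union bound over $\mathbf w$ and $I$. ∎

*Proof of Theorem 1:* Put $\Delta=\theta_*-\hat\theta$. We may assume $\|\Delta\|\ge1/T$, so that $\Delta$ has a representative $\mathbf w$. The numbers $q_t$ in (3) are lower bounds for both $s_t(\Delta)$ and $s_t(\mathbf w)$. In particular, Lemma 4 gives $\sum_t\log^+q_t\le CT$.

By (12), there is an exceptional set $E$ such that $|S_I(\hat\theta,\Delta)|\le D_*$ for all intervals $I$ disjoint from $E$. Let $\mathcal T$ be the complement of $E\cup E(\mathbf w)$. It consists of at most $2J+1$ intervals and contains at least $T-2Jm$ times. On each of these intervals, Lemmas 2 and 3 also give $|S_I(\theta_*,\Delta)|\le D_*$. Now

$$S_I(\hat\theta,\Delta)-S_I(\theta_*,\Delta)=\sum_{t\in I}\big[\operatorname{sgn}(e_i(t)+\Delta^\top\mathbf u(t))-\operatorname{sgn}e_i(t)\big]\operatorname{sgn}(\Delta^\top\mathbf u(t)).$$

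Every term is nonnegative, and by (10) it equals $2$ when $Y_t(\mathbf w)=1$. Thus $\sum_{t\in I}Y_t(\mathbf w)\le D_*$, and Lemma 4 gives $\sum_{t\in\mathcal T}\min(1,q_t)\le CD_*$. By Lemma 1,

$$\|\Delta\|\le C\min(1,D_*/T)^{1-2Jm/T}.$$

This proves (a). Part (b) follows because $T^{Jm/T}\le C$ under its hypothesis. A union bound over the $n$ equations changes only the constants. ∎

## 5. A Lower Bound for All Estimators

We next show that the required record length is of the right order.

**Theorem 2** *Let $n\ge2$. In either of the following cases, even when a true ordering is given,*

$$\inf_{\hat{\mathbf B}}\ \sup_{P\in\mathcal P(R,\rho)}P(\|\hat{\mathbf B}-\mathbf B\|\ge\delta)\ge\tfrac12-o(1).$$

*(a) We have $\rho<1$ and $T\le(1-\epsilon)(n-1)\mu$ for a fixed $0<\epsilon<1$, and $\delta>0$ is a constant depending on $\rho$ and $\epsilon$.*

*(b) We have $\rho=1$ and $R\ge T^4$, and $\delta=c\min(1,(\log R)/T)$.*

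### 5.1 Example: Two Recursions with the Same Law

When volatility decays faster than the impulse response, a series is indistinguishable from a less persistent one driven by a decaying input.

**Lemma 5** *Let $0<\lambda<1$, $\gamma=\rho\sqrt\lambda$, $\sigma^2=\lambda/(1-\lambda)$, and $V>0$. From the same starting value, the recursions*

$$y(s)=\rho\,y(s-1)+V\gamma^sz(s),\tag{13}$$

$$y(s)=\lambda\rho\,y(s-1)+(1-\lambda)\rho^s\xi+\sqrt\lambda\,V\gamma^sz(s)\tag{14}$$

*generate the same law, if $\xi\sim N(y(0),\sigma^2V^2)$ is independent of the $z(s)$.*

*Proof:* Under (13), $Y(s)=y(s)/\rho^s$ has independent Gaussian increments of variance $V^2\lambda^s$. Its limit $\xi$ has the stated law. The increment at time $s$ accounts for a fraction $1-\lambda$ of the variance of $\xi-Y(s-1)$. Given $\xi$ and the past, it therefore has mean $(1-\lambda)(\xi-Y(s-1))$ and variance $V^2\lambda^{s+1}$. Multiplication by $\rho^s$ gives (14). ∎

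The input $\rho^s\xi$ can be supplied by another observed series after one large shock. Each additional series lets us repeat the construction once more.

### 5.2 Proof of the Lower Bound

In case (a), put $p=n-1$, and fix $\lambda\in[1/2,1)$ so close to one that $\gamma>\rho^2$ and $\gamma>\rho^{1/(1-\epsilon)}$. In case (b), put $p=1$ and $\gamma=\max(2^{-1/2},(T^3/R)^{1/T})$, so that $\lambda=\gamma^2$. With $N=\lceil T/p\rceil$, both choices give

$$R\ge T^3\gamma^{-N},\qquad1-\lambda\ge1/T.$$

In case (b), also $1-\lambda\ge c\min(1,(\log R)/T)$.

Let $t_j=1+(j-1)N$ for $j=1,\dots,p$. Epoch $j$ consists of the times $t_j+s$, $1\le s\le N$, up to $T$. We construct two mixtures of models with $\mathbf B_0=0$ and one lag.

**The unconnected mixture $P_0$.** Take $\mathbf B_1=\rho\mathbf I$. The series $x_j$, $j\le p$, has volatility $\gamma^{N/T}$, except at time $t_j$, when its volatility is $U_j$. The $U_j$ are independent, and $\log U_j$ is uniform between $\log(T^2\gamma^{-N})$ and $\log(T^3\gamma^{-N})$.

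The series $y=x_n$ has volatility $V\gamma^N$ at time $1$, and $V\gamma^s$ at time $t_j+s$. Choose $V\in[1,\gamma^{-N}]$ to make its geometric mean one. Any remaining series have unit volatility.

**The connected mixture $P_1$.** Change only the equation for $y$. At $t=t_j+s$, let

$$y(t)=\lambda\rho\,y(t-1)+\sum_{l=1}^pb_lx_l(t-1)+\sqrt\lambda\,V\gamma^sz_n(t),\qquad b_l=\omega_l\frac{(1-\lambda)\rho\sigma V}{U_l},$$

where the $\omega_l$ are independent random signs.

Every component of both mixtures belongs to $\mathcal P(R,\rho)$. Indeed, all volatilities lie in $[1/R,R]$. The geometric means of the first $p$ series tend to one, and that of $y$ lies in $[2^{-1/2},1]$. The off-diagonal part of $\Psi_l$ has norm at most

$$\frac{\|\mathbf b\|\rho^{l-1}}{1-\lambda}\le\sqrt p\,\sigma T^{-2}\rho^l\le\rho^l.$$

We show in three steps that the total variation distance between the mixtures tends to zero.

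*Step 1: Simplifying the input.* Put $X_j=U_jz_j(t_j)$ and $\xi_j=\sigma V\omega_jz_j(t_j)$. In epoch $j$, the shock $X_j$ contributes exactly $(1-\lambda)\rho^s\xi_j$ to $\sum_lb_lx_l(t-1)$. Let $P_2$ be obtained by deleting all other contributions to this sum.

We have $(1-\lambda)\sigma\le1$ and $|b_l|\le V\gamma^NT^{-2}$. The ordinary disturbances of the first $p$ series therefore contribute a mean square of at most $CV^2\gamma^{2N}T^{-3}$. The earlier large shocks, present only if $p>1$, contribute at most $CV^2\rho^{2(N+s)}$.

Divide by the noise variance $\lambda V^2\gamma^{2s}$ and sum over time. The Gaussian chain rule, applied with all latent variables included, gives

$$\mathrm{KL}(P_1\|P_2)\le CT^{-2}+CT\,1_{\{p>1\}}(\rho^2/\gamma)^{2N}\to0.$$

*Step 2: Hiding the input.* Under $P_2$, the series $y$ depends on the other series only through the $\xi_j$. Given $\xi_j$, the sign of $X_j$ is uniform, and $\log|X_j|$ is $\log U_j$ shifted by $\log|z_j(t_j)|$. Since $\log U_j$ is uniform on an interval of length $\log T$, the law of $(X_j,\xi_j)$ is within $2E|\log|Z||/\log T$ in total variation of the product of its marginals.

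Thus $P_2$ is within $C/\log T$ of the law $P_3$ in which the $\xi_j$ are independent $N(0,\sigma^2V^2)$ variables, independent of the other series.

*Step 3: Restoring the starting values.* By Lemma 5, $P_0$ has the same description as $P_3$, except that $\xi_j$ has conditional mean $y(t_j)$. Hence

$$\mathrm{KL}(P_0\|P_3)\le\sum_{j=1}^p\frac{E_0\,y(t_j)^2}{2\sigma^2V^2}.$$

The first term is at most $\lambda^{N-1}(1-\lambda)\le1/N$. The others occur only in case (a). They tend to zero because

$$E_0\,y(t_j)^2\le\rho^{2N}\big(E_0\,y(t_{j-1})^2+\sigma^2V^2\big).$$

Pinsker's inequality now shows that $P_0$ and $P_1$ are asymptotically indistinguishable. The coefficient $\mathbf B_1(n,n)$ equals $\rho$ under $P_0$ and $\lambda\rho$ under $P_1$. The theorem follows with $\delta=(1-\lambda)\rho/2$. ∎

### 5.3 Example: Spurious Instantaneous Effects

The cross-effects $b_l$ above are small, although they multiply very large shocks. With one more variable, the ambiguity concerns an instantaneous effect of fixed size.

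**Corollary 1** *Let $n\ge3$, $\rho<1$, and $T\le(1-\epsilon)(n-2)\mu$. There is a constant $\beta>0$ such that every test of "no effects between distinct series at any lag" against $|\mathbf B_0(n,n-1)|\ge\beta$ has worst-case error probabilities over $\mathcal P(R,\rho)$ summing to at least $1-o(1)$.*

*Proof:* Use $p=n-2$. In both mixtures, add a series $y'$ which follows the $P_0$ recursion of $y$, with independent noise. Observe

$$x_{n-1}=(y+y')/\sqrt2,\qquad x_n=(y-y')/\sqrt2.$$

At time $1$, give these two variables independent Gaussian values with standard deviations $V\gamma^N/T$ and $V\gamma^N$. The preceding comparison is unaffected, since it used only $E\,y(1)^2\le V^2\gamma^{2N}$.

Under $P_0$, all series remain unconnected. Under $P_1$, for $t\ge2$, the innovation of $x_n$ has regression coefficient $-(1-\lambda)/(1+\lambda)$ on that of $x_{n-1}$. This is the coefficient $\mathbf B_0(n,n-1)$ of the recursive form. Imposing the same coefficient at time $1$ changes the law by $O(1/T)$ in total variation. The resulting models satisfy Assumptions 1–3 with $K=4$. ∎

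## 6. Estimation of the Causal Ordering

Heteroscedasticity reveals the ordering when the volatilities are not proportional. We measure this by

$$\chi=\min_{j\ne l}\ \inf_{s\in\mathbb R}\ \frac1T\sum_t\min\Big\{1,\Big(\log\frac{v_l(t)}{v_j(t)}-s\Big)^2\Big\}.$$

For i.i.d. volatility vectors with no almost surely constant ratio, $\chi$ converges to a positive constant.

For each candidate ordering, form the corresponding regressors and compute $\sum_i\min_{\theta\in\Theta}\Lambda_i(\theta)$, where $\Lambda_i$ is the criterion $\Lambda$ for equation $i$. Let $\hat\pi$ minimize this sum. In other words, choose the ordering with the smallest product of absolute residuals.

**Theorem 3** *Let $\rho\le1$. Uniformly over $\mathcal P(R,\rho)$, with high probability, $\hat\pi$ places $j$ before $i$ whenever $\beta=\min(1,|\mathbf B_0(i,j)|)$ satisfies $\beta^2\chi\ge C\sqrt{L/T}$.*

If every nonzero instantaneous effect meets this condition, Theorem 1 therefore holds with $\hat\pi$ in place of a given ordering, by a union bound over the true orderings.

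*Proof:* We may assume $L\le T$. For a candidate ordering and grid coefficients, let $\mathbf B_0'$ be the instantaneous matrix and put

$$\mathbf Q=(\mathbf I-\mathbf B_0')(\mathbf I-\mathbf B_0)^{-1}.$$

Write $Q_{aj}$ and $Q^{ja}$ for the entries of $\mathbf Q$ and its inverse. They are bounded by $C$, and $\det\mathbf Q=1$.

*Step 1: The score.* Given $\mathcal F_{t-1}$, residual $a$ is Gaussian with variance $\sigma_{a,t}^2=\sum_jQ_{aj}^2v_j(t)^2$. Whatever its mean, its absolute value stochastically dominates $\sigma_{a,t}|Z|$.

With $\kappa=E\log|Z|$, we have $Ee^{\nu(\kappa-\log|Z|)}\le e^{C\nu^2}$ for $|\nu|\le1/2$. Take $\nu=\frac12\sqrt{L/T}$, and use Markov's inequality and a union bound. With high probability, all candidates satisfy

$$\Lambda_a\ge\kappa+\frac1T\sum_t\log\sigma_{a,t}-C\sqrt{L/T}.$$

For a true ordering, (8) and the same moment bound give $\Lambda_a(\theta_\circ)\le\kappa+\log g_a+C\sqrt{L/T}$. The selected candidate thus satisfies

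$$\Gamma:=\frac1T\sum_t\log\frac{\prod_a\sigma_{a,t}}{\prod_av_a(t)}\le C\sqrt{L/T}.$$

It remains to prove that $\Gamma\ge c\beta^2\chi$ if the candidate places $i$ before $j$.

*Step 2: Some row mixes two disturbances.* For each row $a$, choose $f(a)$ with $Q_{a,f(a)}Q^{f(a),a}\ge1/n$. Both factors are at least $c$ in absolute value. Let $\eta$ be the largest $|Q_{al}|$ with $l\ne f(a)$. We claim that $\eta\ge c\beta$.

We may suppose that $\eta$ is below a small constant. Then $\det\mathbf Q=1$ forces $f$ to be a permutation. Row $a$ of $\mathbf I-\mathbf B_0'$ equals $Q_{a,f(a)}$ times row $f(a)$ of $\mathbf I-\mathbf B_0$, up to $O(\eta)$. Its entry in column $f(a)$ is therefore nonzero, so $f(a)$ equals or precedes $a$ in the candidate ordering. This holds for all $a$, so $f$ is the identity. Finally, $\mathbf B_0'(i,j)=0$ gives $|Q_{ii}\mathbf B_0(i,j)|\le C\eta$, proving the claim.

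*Step 3: Mixing increases the score.* Choose $a$ and $l\ne b=f(a)$ with $|Q_{al}|=\eta$. The matrix $\mathbf Q\operatorname{diag}(\mathbf v(t))$ has row norms $\sigma_{a,t}$. The distance of row $a$ from the span of the other rows is $(\sum_r(Q^{ra}/v_r(t))^2)^{-1/2}$. Hadamard's inequality for the other rows, followed by Lagrange's identity, gives

$$\Big(\frac{\prod_r\sigma_{r,t}}{\prod_rv_r(t)}\Big)^2\ge\sum_rQ_{ar}^2v_r(t)^2\sum_r\frac{(Q^{ra})^2}{v_r(t)^2}\ge1+A^2\Big(y_t-\frac{y_0^2}{y_t}\Big)^2.$$

Here $y_t=v_l(t)/v_b(t)$, $A=|Q_{al}Q^{ba}|\ge c\beta$, and $y_0^2=|Q_{ab}Q^{la}|/A$. Put $y_-=(eK)^{-2}$.

If $y_0\ge y_-$, then $|y_t-y_0^2/y_t|\ge2y_-|\log(y_t/y_0)|$. The definition of $\chi$ gives $\Gamma\ge c\beta^2\chi$.

If $y_0<y_-$, then $|y_t-y_0^2/y_t|\ge y_-\phi_t$, where $\phi_t=(y_t/y_--1)^+$. By concavity of the logarithm,

$$\log(1+A^2y_-^2\phi_t^2)\ge c\beta^2\log(1+\phi_t^2)\ge c\beta^2\big(2\log(y_t/y_-)-\log2\big).$$

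The average of $\log(y_t/y_-)$ is at least $2$ by Assumption 3. Hence $\Gamma\ge c\beta^2\ge c\beta^2\chi$. ∎

## 7. Extensions of the Model

We now take $\rho=1$, which permits unit roots with bounded impulse responses. We also allow volatility to react to past data, as in ARCH models. Precisely, let $\mathcal F_t$ be any filtration such that $\mathbf z(t)$ is adapted and independent of $\mathcal F_{t-1}$. Let $\mathbf v(t)$ be $\mathcal F_{t-1}$-measurable, with Assumption 3 holding almost surely.

The proof of Theorem 3 is unchanged, with $\chi$ now random. For the coefficients, replace $D$ by

$$D_0(\theta)=\max_{\theta'\in\Theta}|S_{[1,T]}(\theta,\theta'-\theta)|.$$

**Theorem 4** *In this extended model, given a true ordering, the resulting estimator satisfies $\|\hat{\mathbf B}-\mathbf B\|\le C\sqrt{L/T}$ with high probability. For $n\ge2$, a uniformly consistent estimator exists if and only if $\log R=o(T)$.*

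*Proof:* Necessity follows from Theorem 2(b). For the upper bound, assume $L\le T$. As before, (8) holds and $\theta_\circ\in\Theta_0$. By (11), $D_0(\theta_\circ)\le C\sqrt{TL}$.

For $\theta\in\Theta\setminus\{\theta_\circ\}$, put $\Delta=\theta_\circ-\theta$ and $a_t=|\Delta^\top\mathbf u(t)|/v_i(t)$. We verify the three conditions of Lemma 1 for $a_t$ at $\theta=\hat\theta$. Each probability bound below holds simultaneously over the grid, by a union bound over $e^{CL}$ points.

First, let $Y_t$ indicate that $0<-e_i(t)/(\Delta^\top\mathbf u(t))<1/2$. Given $\mathcal G_t$, its probability is at least $c\min(1,a_t)$. The exponential bound used in Lemma 4 gives $\sum_t\min(1,a_t)\le C(\sum_tY_t+L)$. At $\hat\theta$, the sign comparison in the proof of Theorem 1, together with (8), gives

$$2\sum_tY_t\le D_0(\hat\theta)+D_0(\theta_\circ).$$

Therefore $\sum_t\min(1,a_t)\le C\sqrt{TL}$.

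Second, given $\mathcal G_t$, the variable $r_t(\theta)/v_i(t)$ is Gaussian with variance one. On the event (7), its conditional mean has absolute value at least $a_t-1$. Applying (5) as in Lemma 4 gives $\sum_t\log^+a_t\le CT$ for $\theta\in\Theta_0$.

Third, expand $\Delta^\top\mathbf u(t)$ by (2), and integrate its recent disturbances one at a time, from last to first. For those after $e_j(t-\tau)$, use (5) with the bound $C_0|b|^{-1/2}$. For $e_j(t-\tau)$ itself, use the bound $C_0\sigma^{-1/2}$. This gives

$$E\left[\left(\frac{c_1\|\Delta\|v_j(t-\tau)}{|\Delta^\top\mathbf u(t)|}\right)^{1/2}\,\middle|\,\mathcal F_{t-k-1}\right]\le C_0^d.$$

By (6), $\sum_{t>k}\log a_t\ge\sum_{t>k}\log q_t-CT$, so the $a_t$ satisfy (4).

Lemma 1, with $\mathcal T=\{k+1,\dots,T\}$, now gives $\|\theta_\circ-\hat\theta\|\le C\sqrt{L/T}$. The grid error is smaller than this. ∎

## 8. Conclusion

For stable models with conditionally Gaussian disturbances, exogenous volatilities and a given ordering, the parametric rate survives almost exponential ranges of volatility. At a fixed lag order, consistency fails once the record is shorter than a constant times $n\mu$, and this is a limit on the information in the data.

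Several gaps remain. We have not determined the constant in the threshold, or the exact rate when $\log R$ lies between $T/\log^2T$ and the threshold. With unit roots, the upper bound $\sqrt{L/T}$ and the lower bound of order $T^{-1/2}+L/T$ differ. Finally, our estimators use exhaustive search, and we make no claim of computational efficiency.

## References

T. W. Anderson. On asymptotic distributions of estimates of parameters of stochastic difference equations. *Annals of Mathematical Statistics*, 30:676–687, 1959.

Y. Baraud and G. Maillard. Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852, 2025.

A. Chaudhuri, A. Bhattacharya, and Y. Ni. MARCEDES: Score-based causal discovery under non-Gaussianity with continuous optimization. arXiv:2609.30643, 2026.

S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

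S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. In *Proc. ACM Symposium on Theory of Computing*, 2024.

E. Coudin and J.-M. Dufour. Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. *Econometrics Journal*, 12:S19–S49, 2009.

J. G. Gonzalez, J. L. Paredes, and G. R. Arce. Zero-order statistics: A mathematical framework for the processing and characterization of very impulsive signals. *IEEE Trans. on Signal Processing*, 54:3839–3851, 2006.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

A. Hyvärinen, K. Zhang, S. Shimizu, and P. O. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. *Journal of Machine Learning Research*, 11:1709–1731, 2010.

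T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *Proc. Conference on Learning Theory*, 2023.

D. J. Lewis. Identifying shocks via time-varying volatility. *Review of Economic Studies*, 88:3086–3124, 2021.

V. Patilea and H. Raïssi. Adaptive estimation of vector autoregressive models with time-varying variance: Application to testing linear causality in mean. *Journal of Statistical Planning and Inference*, 142:2891–2912, 2012.

D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. on Signal Processing*, 49:1837–1848, 2001.

P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 29:808–837, 2013.

A. Rathod, S. Belsare, S. K. Nautiyal, D. Laad, and P. Kumaraguru. Sample complexity of causal identification with temporal heterogeneity. arXiv:2602.06899, 2026.

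P. J. Rousseeuw and M. Hubert. Regression depth. *Journal of the American Statistical Association*, 94:388–402, 1999.

K.-L. Xu and P. C. B. Phillips. Adaptive estimation of autoregressive models with time-varying variances. *Journal of Econometrics*, 142:265–280, 2008.

K. Zhu. Statistical inference for autoregressive models under heteroscedasticity of unknown form. *Annals of Statistics*, 47:3185–3215, 2019.

K. Zhu and S. Ling. LADE-based inference for ARMA models with unspecified and heavy-tailed heteroscedastic noises. *Journal of the American Statistical Association*, 110:784–794, 2015.
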